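# Cinderella–Stepmother Games with Arbitrary Emptying Patterns Are Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cinderella–Stepmother game is a standard benchmark for solvers of infinite-state games. In each round the Stepmother distributes one liter of water among buckets on a circle, and Cinderella empties a rotated copy of a fixed pattern of buckets. The Stepmother wins if a bucket exceeds its capacity $U$. The classical instance has five buckets and a pattern of two neighbours. It was recently solved automatically for capacity $2-\epsilon$ with symbolic $\epsilon>0$.

We show that no algorithm achieves this when the number of buckets and the pattern, which need not be consecutive, are part of the input. From a two-counter machine we construct a game whose critical capacity lies above, at, or below a given rational number according to whether the machine accepts, runs forever, or rejects. Hence it is $\Sigma^0_1$-complete to decide whether the Stepmother wins at capacity $U$, and $\Pi^0_1$-complete to decide whether she wins at $U-\epsilon$ for all $\epsilon>0$. No sound and effectively checkable notion of certificate is complete for the latter claim. Since the critical capacity can be approximated to any precision, the obstruction lies exactly at the critical capacity.

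## 1 Introduction

Two-player games over real variables are a common model for controller synthesis and planning. They are undecidable in general, because their guards and updates can execute arbitrary programs. Solvers are therefore compared on structured examples, and one of the best known is the Cinderella–Stepmother game [3].

In its classical instance, the Stepmother can force an overflow exactly when the capacity $U$ is below $2$. As recounted in [8], automated methods found her strategy for $U=1.4$ [2], then for $1.7$ [10], and then for $2-10^{-20}$ [15]. Chatterjee, Goharshady, Karrabi, Seeliger and Žikelić [8] introduced ranking certificates and solved the game for $U=2-\epsilon$ with a symbolic parameter $\epsilon$.

The usual reason for undecidability does not apply to games of this kind. They have no control state apart from whose turn it is, and no move is ever disabled. The only operations are adding water and emptying buckets, and more water is always better for the Stepmother. One may therefore hope for a solver that is complete on such games, and that proves a claim about $U-\epsilon$ whenever it is true. We show that no such solver exists.

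***Contributions.*** We consider $n$ buckets on a circle, where Cinderella empties a rotation of a pattern $P\subseteq\mathbb Z_n$. The classical instance is $n=5$, $P=\{0,1\}$. All other rules are unchanged: the buckets start empty, they have equal capacity, and the Stepmother pours one liter as she likes.

- *Simulation.* From a two-counter machine we compute $n$, $P$ and a rational $U$. The critical capacity of the game is greater than, equal to, or less than $U$ according to whether the machine accepts, runs forever, or rejects (Sections 3 and 4).
- *Undecidability.* With $n$, $P$ and $U$ as input, we determine the exact degree of undecidability of winning at $U$, and of winning at every $U-\epsilon$ (Section 5).
- *Certificates.* There is a game of this form whose critical capacity is rational but cannot be certified semialgebraically from either side. The Stepmother has no ranking certificate that is semialgebraic in the state and $\epsilon$, and Cinderella has no semialgebraic invariant. The same happens for every sound and effectively checkable certificate format (Section 5).

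***Novelty and limitations.*** To our knowledge, this is the first undecidability result for Cinderella–Stepmother games or cup games. It also shows that the failure of completeness for symbolic precision cannot be repaired by higher degrees or piecewise templates.

The result has two limitations. First, our games are very large, and their patterns are not intervals. The case of consecutive buckets remains open, as does the variant in which Cinderella empties an independent set of a graph. Second, in the circular games $U$ depends on the machine. We obtain one fixed capacity only when Cinderella chooses from an arbitrary list of sets.

***Related work.*** Cup games go back to Dietz and Sleator [9], and most work on them bounds the highest water level; see [12] for a recent example. Bodlaender, Hurkens and Woeginger [4] solve the independent-set variant on perfect graphs. Bodlaender et al. [3] solve the circular game with consecutive buckets for $n\le12$. Bender et al. [1] prove PSPACE-hardness of a variant with integer loads in which both players walk on a graph. Consumption games [6] also have resources that are reset, but their updates are integers and their basic problems are decidable.

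We borrow two ideas from timed and hybrid systems. One is to encode a counter by an exponentially small real number [11]. The other is to let one player simulate a machine while the opponent may stop and check a step [7]. The closest result in spirit is due to Bouyer, Jaziri and Markey [5], who give a class of weighted timed games whose value is approximable although its comparison with a threshold is undecidable. Those constructions rely on control states and guards, and our main work is to do without them.

## 2 Preliminaries

For a vector $x\in\mathbb R^V$ and a set $S\subseteq V$, we write $x(S)=\sum_{v\in S}x_v$.

**Definition 1 (Bucket game).** A *bucket game* consists of a finite set $V$ of buckets and a family $\mathcal I$ of subsets that covers $V$. The buckets start empty. In each round the Stepmother distributes one liter among them, and then Cinderella empties all buckets of one set in $\mathcal I$. The Stepmother *wins at capacity $U$* if she can force some level to exceed $U$. The game is *circular* if $V=\mathbb Z_n$ and $\mathcal I=\{P+r: r\in\mathbb Z_n\}$ for a nonempty pattern $P$.

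***Critical capacity.*** Let $U^*$ be the supremum of the capacities at which the Stepmother wins. Cinderella can empty every bucket once in $|V|$ rounds, so $1\le U^*\le|V|$. The following facts come from standard arguments, which we give in Appendix A.

**Theorem 2 (Approximation).** *The Stepmother wins at capacity $U$ if and only if $U<U^*$. Given a bucket game, $U^*$ can be computed to any prescribed precision.*

***Problem statement.*** Given a game and a rational $U$, we ask whether the Stepmother wins at $U$, that is, whether $U^*>U$. We also ask whether she wins at $U-\epsilon$ for all $\epsilon>0$, that is, whether $U^*\ge U$.

***Rates.*** For $U>1$, the Stepmother wins exactly when she can force a level above $U-1$ to survive a move of Cinderella. We rescale so that $U-1$ becomes $1$. The Stepmother then pours at *rate* $1/(U-1)$ per round.

A bucket is *high* if its level exceeds $1$. We describe a move of Cinderella by the set of buckets that she *keeps*, meaning that she does not empty them. She loses if she keeps a high bucket. Throughout, $x$ denotes a state before the Stepmother pours and $y$ the state afterwards.

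***Counter machines.*** A two-counter machine $\mathcal M$ has counters $c_1,c_2$, initially zero, and finitely many locations. The accepting and the rejecting location have no instruction. Every other location either increments a counter, or branches on whether a counter is zero and decrements it if not. Thus each transition is an *increment*, a *zero test* or a *decrement*.

Acceptance, rejection and halting are $\Sigma^0_1$-complete. Moreover, no decidable set contains all accepting machines and no rejecting machine. These facts follow from the simulation of Turing machines in [14]. By inserting dummy steps, we assume that the initial location has an instruction and that no transition has equal source and target.

## 3 Simulating Counter Machines in Bucket Games

We first construct a bucket game $H(\mathcal M,N)$ that is not circular. It is played at rates close to a large integer $N$. The construction has to overcome three difficulties.

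1. *There are no control states.* The Stepmother selects a transition by spending almost all her water on making a designated set of buckets high. Cinderella must empty this set, which restricts her other choices.
2. *Only lower bounds can be checked.* We store a number $z$ in buckets at levels $\frac14+z$ and $\frac14-z$. The Stepmother has barely enough water, so a lower bound on one bucket gives an upper bound on the other. Her spare water will shrink faster than the stored numbers.
3. *A step can be replayed.* The Stepmother can refill what Cinderella has just emptied. At a rate above $N$, she might gain water from each replay. We make the stored total decrease with time, so that a replay costs slightly more than $N$.

Let $k=100$ and $m=4k$. Two further absolute constants, $J$ and $N_0$, are fixed in Appendix C, and we assume $N\ge N_0$. We add to $\mathcal M$ exactly $J$ copies of its initial location, all with the same instruction. A run may start from any of these copies.

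***Step 1: Encoding configurations.*** If the counters at time $t$ are $c_1,c_2$, let
$$z^*(t)=(z_0^*(t),z_1^*(t),z_2^*(t))=\frac{2^{-t}}{16}\,(1,\,2^{-c_1},\,2^{-c_2}).$$
Every coordinate is at least $4^{-t}/16$.

A transition $q$ acts on such vectors by $q(z)_i=z_i/r_i$. Here $r_0=2$. For $i=1,2$, the divisor $r_i$ is $4$, $2$ or $1$ according to whether $c_i$ is incremented, unchanged or decremented. The *domain* of $q$ is $[0,\frac1{16}]^3$, restricted by $z_i\ge z_0$ for a zero test of $c_i$, and by $z_0\ge2z_i$ for a decrement of $c_i$.

***Step 2: Banks and gadgets.*** Each location $p$ has its own *bank* $B_p$ of $6m+1$ buckets. For each $i\in\{0,1,2\}$, the bank has $m$ buckets of type $+i$ and $m$ of type $-i$. It has one additional bucket of type $+0$. We also use *neutral* buckets.

A set of buckets *encodes* $z$ if its buckets of type $\pm i$ have level $\frac14\pm z_i$ and its neutral buckets have level $\frac14$. A bank that encodes $z$ holds $(6m+1)/4+z_0$ in total.

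A *gadget* with target location $p'$ has a *fresh part* $F$. This consists of $B_{p'}$, one private bucket of type $-0$, and $100m^2+2$ private neutral buckets. Opposite types occur equally often in $F$. So whatever vector $F$ encodes, it holds exactly $b=|F|/4$, which is an integer.

Each gadget has a bucket set $W$ and a set of *intended fillings*.

- Each transition $q$ from $p$ to $p'$ has a gadget with $W=B_p\cup F$. In an intended filling, $B_p$ encodes some $z$ in the domain of $q$, and $F$ encodes $q(z)$.
- Each of the $J$ initial copies is the target of a *start gadget* with $W=F$. In its only intended filling, $F$ encodes $z^*(0)$.

***Step 3: Checks.***

**Definition 3 (Check).** A *check* of a gadget is a set $S\subseteq W$ of at most $m+1$ buckets, at most five of them non-neutral, that holds at least $k$ in every intended filling.

The checks are computable, because domains are rational polytopes. Every check contains a neutral bucket.

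**Example.** Suppose that $q$ increments $c_1$. Take one bucket of type $+1$ in $B_p$, four of type $-1$ in $F$, and $m-5$ neutral buckets. If $B_p$ encodes $z$ and $F$ encodes $z'$, this set holds $k+z_1-4z_1'$. It is therefore a check, and it expresses $z_1'\le z_1/4$. Reversing the signs gives the opposite inequality.

***Step 4: Cinderella's moves.*** We introduce *modes*. Each mode $q$ has a family of *options*, which are subsets of a set $W_q$. It also has a *trigger* $T_q$, which is a set of new private buckets.

| Mode | $W_q$ | Size of $T_q$ | Options |
|---|---|---|---|
| start | union of the start gadgets | $N-Jb-1$ | the checks of these gadgets, and their $J$ banks |
| transition from $p$ to $p'$ | its gadget $W$ | $N-b$ | the checks of the gadget, and $B_{p'}$ unless $p'$ is accepting |
| check $S$ | $S$ | $N+k-\lvert S\rvert$ | the singletons of $S$ |

The number of modes does not depend on $N$. We take $N_0$ large enough that $|T_q|\ge0.9N$ and $|W_q\cup T_q|\le2N$ for every mode.

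**Definition 4 (The game $H(\mathcal M,N)$).** A set $K$ of buckets is *legal* if, for every mode, $K$ meets its trigger or contains one of its options. In $H(\mathcal M,N)$, Cinderella may keep exactly the legal sets.

The complement of any single bucket is legal, so this is a bucket game. The next two theorems are proved in Appendices B and C.

**Theorem 5 (The Stepmother's strategy).** *Let $N\ge N_0$. If $\mathcal M$ accepts, the Stepmother wins $H(\mathcal M,N)$ at rate $N$. If $\mathcal M$ runs forever, she wins at every rate above $N$.*

**Theorem 6 (Cinderella's strategy).** *Let $N\ge N_0$. If $\mathcal M$ runs forever, Cinderella wins $H(\mathcal M,N)$ at rate $N$. If $\mathcal M$ rejects, she wins at some rate above $N$.*

## 4 Reduction to Circular Games

In a circular game all buckets are alike, and all moves are rotations of one move. We obtain these two properties in turn.

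***Step 1: Making all buckets alike.*** Let $V$ be the bucket set of $H(\mathcal M,N)$, and let $Q$ be its number of modes. Embed $V$ in a group $\mathbb Z_a$ so that the differences $u-v$ with $u\ne v$ are pairwise distinct. A greedy choice achieves this with $a=O(|V|^3)$.

Call each translate $V+r$ a *copy*. Two copies share at most one bucket. A subset of $\mathbb Z_a$ is *legal* if its restriction to every copy is legal. The family $\mathcal L$ of these sets is closed under translation.

For a fixed machine, $a$ is polynomial in $N$. We can therefore choose $N\ge N_0$ with
$$aQ\,(0.9)^{N/3}<\tfrac12. \tag{1}$$

***Step 2: Using a single pattern.*** Let $\Lambda=|\mathcal L|$ and $R=4\Lambda(N+1)$. Choose $\ell>R$ coprime to $a$, and a map $f:\mathbb Z_\ell\to\mathcal L$ with the following property.

> **(E)** For all distinct $j_0,\dots,j_R\in\mathbb Z_\ell$ and all $K_0,\dots,K_R\in\mathcal L$, the number of $s\in\mathbb Z_\ell$ with $f(j_i-s)=K_i$ for every $i$ lies between $\frac12\ell\Lambda^{-R-1}$ and $2\ell\Lambda^{-R-1}$.

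Appendix D shows that such $\ell$ and $f$ exist, so exhaustive search finds them. Let $n=a\ell$, identify $\mathbb Z_n$ with $\mathbb Z_a\times\mathbb Z_\ell$, and set
$$P=\{(i,j): i\notin f(j)\}.$$

Call each set $\mathbb Z_a\times\{j\}$ a *row*. Every rotation of $P$ acts as a legal move on every row. By (E), Cinderella can prescribe her moves on any $R$ rows and still remove a fixed fraction of the water from the others.

**Theorem 7 (Main theorem).** *Given a two-counter machine $\mathcal M$, one can compute a circular game $(n,P)$ and a rational $U=1+1/N$ such that:*

1. *if $\mathcal M$ accepts, then $U^*>U$;*
2. *if $\mathcal M$ runs forever, then $U^*=U$;*
3. *if $\mathcal M$ rejects, then $U^*<U$.*

Appendix D contains the proof.

## 5 Consequences for Solvers and Certificates

The two corollaries below are proved in Appendix E.

**Corollary 8 (Undecidability).** *Given a circular game $(n,P)$ and a rational $U$:*

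1. *deciding whether the Stepmother wins at capacity $U$ is $\Sigma^0_1$-complete;*
2. *deciding whether she wins at $U-\epsilon$ for every $\epsilon>0$ is $\Pi^0_1$-complete;*
3. *deciding whether $U^*=U$ is $\Pi^0_1$-complete.*

*For general bucket games, all three statements hold with $U$ fixed to the constant $1+1/N_0$.*

In contrast, Theorem 2 decides these questions under the promise that $U\ne U^*$.

***Certificates.*** Here a state consists of the water levels and the player to move. A *ranking certificate* [8] is a real function $g$ on states that is nonnegative at the initial state and satisfies a progress condition. At each state $s$ with no overflow and $g(s)\ge0$, the inequality $0\le g(s')\le g(s)-1$ must hold for some successor $s'$ if the Stepmother moves, and for all successors if Cinderella moves.

An *invariant* for Cinderella is a set of states without overflow that contains the initial state. It must be closed under all moves of the Stepmother, and at each of Cinderella's states under some move of hers.

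**Corollary 9 (Incompleteness).** *Let $\mathcal A$ and $\mathcal B$ be recursively enumerable sets of pairs consisting of a circular game and a rational $U$. Suppose that $U^*\ge U$ for all pairs in $\mathcal A$, and $U^*\le U$ for all pairs in $\mathcal B$. Then some pair with $U^*=U$ belongs to neither set.*

*In particular, there is a circular game with rational $U^*$ for which both of the following hold.*

1. *No semialgebraic function $g(s,\epsilon)$ is a ranking certificate at capacity $U^*-\epsilon$ for all sufficiently small $\epsilon>0$, although the Stepmother wins at all these capacities.*
2. *Cinderella has no semialgebraic invariant at capacity $U^*$, although she wins at this capacity.*

## 6 Conclusion

Pouring water into buckets on a circle and emptying a rotating pattern suffices to simulate every counter machine. The critical capacity of such a game can be approximated, but no algorithm compares it with a rational number, and no sound effective certificate format is complete for claims with symbolic precision. Complete methods must therefore use more structure than linearity, monotonicity and symmetry. It remains open whether consecutive patterns or independent sets of graphs provide enough structure, and whether the critical capacity is always rational.

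## A Proof of Theorem 2

Fix a strategy that wins at capacity $U$, and stop each play at its first overflow. The tree of plays is finitely branching and has no infinite branch, so it is finite by König's lemma. The same strategy therefore wins at some capacity above $U$. Winning is preserved when the capacity decreases, which gives the first claim.

Let $U_D$ be the highest level that the Stepmother can force when she must pour $D$ indivisible drops of size $1/D$ per round. Then $U_D\le U^*\le|V|$, and $U_D$ is computed by solving finitely many finite reachability games.

Against an unrestricted Stepmother, Cinderella can pretend that each poured amount was rounded up to a multiple of $1/D$. This gives at most $D+|V|$ drops per round, and the pretended levels dominate the real ones. Hence $U^*\le(1+|V|/D)\,U_{D+|V|}$, and
$$0\le U^*-U_{D+|V|}\le|V|^2/D. \qquad\square$$

## B Proof of Theorem 5

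Let the rate be $N+\gamma$ with $\gamma\ge0$.

***Winning from a check.*** Suppose that $x(S)>k$ for a check $S$, and that no bucket is high. Raising the $N+k$ buckets of $S\cup T_S$ to level $1$ costs less than $N$, so the Stepmother can make all of them high. Every legal set meets $S\cup T_S$, so she wins.

***Playing a mode.*** To *play* the start mode or a transition mode, the Stepmother raises its trigger to level $1$. She also raises the buckets of its gadgets to at least their levels in a chosen intended filling. Provided that this costs less than her rate, she spreads the remainder evenly over all buckets.

Now the whole trigger is high, every check of the mode holds more than $k$, and every bucket is nonempty. Cinderella loses unless she keeps an option of the mode that is a bank.

***Following the run.*** Playing the start mode costs $N-1$. Suppose inductively that the Stepmother has not yet won, that the nonempty buckets form a legal set, and that the current bank $B_p$ is filled to at least the encoding of $z^*(t)$.

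Let $q$ be the next transition of $\mathcal M$, and take the intended filling given by $z^*(t)$. If $T_q\cup F$ were empty, playing $q$ would cost $(N-b)+b=N$. But every option of $q$ meets $F$, so every legal set meets $T_q\cup F$. All intended levels are positive, so the cost is strictly less than $N$, and the induction continues.

A transition to the accepting location has no bank among its options. So the Stepmother wins if $\mathcal M$ accepts.

***Infinite runs.*** Suppose that $\mathcal M$ runs forever and $\gamma>0$. The Stepmother follows the run up to a time $t$ with $z_0^*(t)<\gamma$, and plays the next transition $q$, from $p$ to $p'$. She then replays $q$ with the same intended filling in every round.

Cinderella must keep $B_{p'}$ each time. So a replay costs at most
$$(N-b)+b+z_0^*(t)-z_0^*(t+1)<N+\gamma/2.$$
In each replay the Stepmother can thus add a further $\gamma/2$ to one fixed bucket of $B_{p'}$. That bucket eventually becomes high, and she wins. $\square$

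## C Proof of Theorem 6

Let the rate be $N+\gamma$ with $\gamma\geq 0$. Constants hidden in $O(\cdot)$ are absolute. In particular, they do not depend on $\mathcal M$, $J$, $N$, the time $t$, or the number $\eta$ introduced below.

Write $w_v=y_v-\frac14$. A state $y$ *passes* a gadget if $y(S)>k-\gamma$ for every check $S$ of the gadget that contains no high bucket.

A *block* is a nonempty set $X\subseteq W$ of at most five non-neutral buckets with $w(X)\ge0$ in every intended filling. Padding a block with neutral buckets to size $m$ gives a check. Any $m$ neutral buckets of the gadget also form a check. A *pair* consists of two buckets of opposite types, both in $B_p$ or both in $F$. Every pair is a block.

**Lemma 10 (Rigidity).** *There are absolute constants $\bar\delta>0$ and $C$ with the following property. Let $\gamma\le\delta\le\bar\delta$, and suppose that $y$ passes a gadget and that $w(W)\le\frac18$. Then:*

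*(a) No bucket of $W$ is high, and $w(W)\ge-\frac12$.*

*(b) If $A$ consists of disjoint blocks and all but at most one of the gadget's neutral buckets, then $w(A)\ge-O(\delta)$.*

*(c) If also $w(F)\le2\delta$, there is $z'\in\mathbb R^3$ such that every bucket of $F$ is within $C\delta/8$ of its level in the encoding of $z'$.*

*Proof.* We have $|W|\le101m^2$ and $y(W)\le|W|/4+\frac18$. So at most $26m^2$ buckets of $W$ are high, and at least $74m^2$ neutral buckets are not.

Suppose that $A\subseteq W$ contains no high bucket and consists of disjoint blocks and at least $70m^2$ neutral buckets. We claim that
$$w(A)\ge-|W|\gamma. \tag{2}$$
There are at most $12m+3$ blocks. Pad them to disjoint checks of size $m$, using neutral buckets of $A$. Each of these checks has $w>-\gamma$. At least $m$ neutral buckets of $A$ remain. Any $m$ of them form a check, so the average of $w$ over them exceeds $-\gamma/m$. Summing gives (2).

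Split the non-neutral buckets of $W$ into pairs. In a transition gadget, one bucket of $B_p$ is left over. Apply (2) to the pairs without a high bucket, together with the neutral buckets that are not high. Every other pair or neutral bucket has $w>\frac12$. The leftover bucket has $w\ge-\frac14$, and it has $w>\frac34$ if it is high.

Thus $w(W)\ge-\frac14-|W|\gamma$ always, and $w(W)\ge\frac14-|W|\gamma$ if some bucket is high. Taking $\bar\delta=1/(1010m^2)$ makes $|W|\gamma\le\frac1{10}$, which proves (a). Part (b) now follows from (2).

For (c), let $X\subseteq F$ be a pair or a single neutral bucket. The set $F\setminus X$ splits into pairs and neutral buckets, so (b) gives
$$w(X)=w(F)-w(F\setminus X)\le O(\delta).$$
Pad $X$ with neutral buckets to a check of size $m$. The upper bound just proved applies to each added bucket, so $w(X)\ge-O(\delta)$.

Let $z_i'$ be the value of $w$ at one bucket of type $+i$ in $F$. Pairing with this bucket shows that $w=-z_i'+O(\delta)$ on all buckets of type $-i$ in $F$. Pairing with one of those shows that $w=z_i'+O(\delta)$ on all buckets of type $+i$ in $F$. $\square$

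***Constants.*** We choose a sufficiently small $\eta\in(0,\bar\delta]$, then an integer $J\ge(7k+2)/\eta$, and then a sufficiently large $N_0$. None of these choices depends on $\mathcal M$. Let $\delta_t=\eta\,8^{-t}$.

Assume that $\mathcal M$ does not accept. Call $\gamma$ *admissible* if $0\le\gamma\le\delta_t$ for every time $t$ of its run. The value $0$ is always admissible, and some positive value is admissible if $\mathcal M$ rejects. Fix an admissible $\gamma$.

***The invariant.*** A state $x$ is *idle* if:

- no bucket is high;
- $x(S\cup T_S)\le k-\gamma$ for every check $S$;
- $x(W_q\cup T_q)\le k+1$ for every mode $q$.

Let $p$ be the location of $\mathcal M$ at time $t$, or any initial copy if $t=0$. A state $x$ is *$t$-running at $p$* if:

- each trigger holds at most $\delta_t$, and all other buckets outside $B_p$ are empty;
- each bucket of $B_p$ is within $C\delta_t$ of its level in the encoding of a vector $z$ that satisfies
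$$\left|\frac{z_i}{z_i^*(t)}-1\right|\le\frac{2-2^{-t}}{20}\qquad(i=0,1,2). \tag{3}$$

A state is *safe* if it is idle or running. For small $\eta$, every safe state has no high bucket and satisfies
$$x(S\cup T_S)\le k-\gamma,\qquad x(T_q)\le k+1,\qquad x(W_q\cup T_q)\le7k \tag{4}$$
for all checks $S$ and modes $q$. For running states, the first bound holds because a check contains at most five buckets of $B_p$.

The empty state is idle, so Theorem 6 follows from the next lemma. Its bound on $y(K)$ is needed in Appendix D.

**Lemma 11 (One round).** *Let $x$ be safe, and let $y$ arise from $x$ by pouring at most $N+\gamma$. There is a legal set $K$ such that keeping $K$ gives a safe state and $y(K)\le y(V)/10$.*

*Proof.* Call a mode *hot* if all buckets of its trigger are high. By (4), making two modes hot would take more than $1.8N-2k-2>N+1$. So at most one mode is hot.

Cinderella chooses a set $L$ of non-trigger buckets, none of them high. It will be an option of the hot mode, or empty if no mode is hot. She obtains $K$ from $L$ by adding a lowest bucket of $T_q$ for every mode $q$ that has no option contained in $L$. Then $K$ is legal, contains no high bucket, and misses the hot trigger.

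If $y(L)\le k-\gamma$, the resulting state is idle. Indeed, if a check $S$ meets $L$, then $T_S$ is emptied, so $S\cup T_S$ retains at most $k-\gamma$. If $S$ misses $L$, then $S\cup T_S$ retains at most $1$. Each set $W_q\cup T_q$ retains at most $k+1$. We call such a choice a *reset*. In particular, if $y$ does not pass some gadget of the hot mode, a check that witnesses this gives a reset.

*Case 1: No mode is hot.* Cinderella resets with $L=\emptyset$.

*Case 2: The mode of a check $S$ is hot.* By (4),
$$y(S\cup T_S)\le N+k=|S\cup T_S|.$$
So some $v\in S$ is not high, and she resets with $L=\{v\}$.

*Case 3: The start mode $q$ is hot.* At most $Jb+1+\gamma+x(T_q)$ was poured outside $T_q$. By (4), $y(W_q)\le Jb+7k+2$. The $J$ start gadgets are disjoint, so one of them has $w(F)\le\eta$. If $y$ does not pass this gadget, Cinderella resets.

Otherwise, Lemma 10 with $\delta=\eta$ gives a vector $z'$. Four buckets of type $+i$ and $m-5$ neutral buckets form a check. So do four buckets of type $-i$ and $m-3$ neutral buckets. These two checks give $z_i'=\frac1{16}+O(\eta)$, which implies (3) for $t=0$.

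She takes the bank of this gadget as $L$. Every other trigger holds at most $Jb+2k+4$, so its lowest level is at most $\eta$ when $N_0$ is large. The new state is $0$-running.

*Case 4: The mode of a transition $q$ from $p$ to $p'$ is hot.* If $y$ does not pass its gadget, Cinderella resets. Assume that it does. The amount poured outside $T_q$ is at most
$$b+\gamma+x(T_q), \tag{5}$$
and therefore
$$w(W)\le x(W\cup T_q)-(6m+1)/4+\gamma.$$

If $x$ is idle, or running at a location other than $p$ and $p'$, this gives $w(W)\le k+2-6k$. That contradicts Lemma 10(a). So $x$ is $t$-running at $p$ or $p'$, with some vector $z$. With $\delta=\delta_t$, we get
$$w(W)\le z_0+O(\delta)\le\tfrac18, \tag{6}$$
so Lemma 10 applies. Note that
$$\delta/z_i^*(t)\le16\eta\,2^{-t}\qquad(i=0,1,2). \tag{7}$$

*The state is not running at $p'$.* Suppose that it is, and take two buckets $u,u'$ of type $+0$ in $B_{p'}$. The other non-neutral buckets of $W$ split into pairs and one triple. The triple has one bucket of type $+0$ in $B_p$ and two of type $-0$ in $F$. It is a block because $r_0=2$. Since $y\ge x$, Lemma 10(b) gives
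$$w(W)\ge w_u+w_{u'}-O(\delta)\ge2z_0-O(\delta).$$
With (6), this gives $z_0\le O(\delta)$. That contradicts (3) and (7) for small $\eta$.

*The new vector is accurate.* Thus $x$ is running at $p$, and $x(F)=0$. By (5) and Lemma 10(b),
$$b-O(\delta)\le y(F)\le b+2\delta.$$
So only $O(\delta)$ was poured outside $F\cup T_q$. On $B_p$, the state $y$ is therefore within $O(\delta)$ of the encoding of $z$. On $F$, by Lemma 10(c), it is within $C\delta/8=C\delta_{t+1}$ of the encoding of some $z'$.

No bucket of $W$ is high, and its neutral buckets have $|w|=O(\delta)$. Padding now shows that every block has $w\ge-O(\delta)$. One bucket of type $\pm i$ in $B_p$ and $r_i$ buckets of type $\mp i$ in $F$ form a block. Hence
$$|z_i-r_iz_i'|=O(\delta). \tag{8}$$

*The transition is the correct one.* If $q$ is a zero test of $c_i$, then two buckets of $B_p$ with types $+i,-0$ form a block. So $z_0-z_i\le O(\delta)$. But $c_i>0$ would give $z_0-z_i\ge0.35\,z_0^*(t)$ by (3), contrary to (7).

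If $q$ decrements $c_i$, then three buckets of $B_p$ with types $+0,-i,-i$ form a block. So $2z_i-z_0\le O(\delta)$. But $c_i=0$ would give $2z_i-z_0\ge0.7\,z_0^*(t)$, again contrary to (7).

Thus $q$ is the transition that $\mathcal M$ takes at time $t$. Since $\mathcal M$ does not accept, $B_{p'}$ is an option, and Cinderella takes $L=B_{p'}$. By (7) and (8),
$$\left|\frac{z_i'}{z_i^*(t+1)}-\frac{z_i}{z_i^*(t)}\right|=\frac{|r_iz_i'-z_i|}{z_i^*(t)}=O(\eta\,2^{-t})\le\frac{2^{-t}}{40}.$$
So $z'$ satisfies (3) at time $t+1$. Each trigger other than $T_q$ holds $O(\delta)$, so its lowest level is $O(\delta/N)\le\delta_{t+1}$. The new state is $(t+1)$-running.

*The amount kept.* In all cases $y(L)\le7k$. The set $L$ is empty unless a mode is hot, and in that case $y(V)\ge0.9N$. The kept trigger buckets hold at most $y(V)/(0.9N)$ in total. Therefore
$$y(K)\le\frac{7k+1}{0.9N}\,y(V)\le\frac{y(V)}{10}. \qquad\square$$

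## D Proof of Theorem 7

***Existence of $f$.*** We use McDiarmid's inequality [13]. It concerns a function of $\ell$ independent variables that changes by at most $c$ when one variable changes. Such a function deviates from its mean by at least $\lambda$ with probability at most $2\exp(-2\lambda^2/(\ell c^2))$.

Choose the values of $f$ independently and uniformly. Each count in (E) has mean $\ell\Lambda^{-R-1}$, and the inequality applies with $c=R+1$. So each count violates (E) with probability exponentially small in $\ell$. There are at most $(\ell\Lambda)^{R+1}$ counts. Hence a suitable $f$ exists for every sufficiently large $\ell$.

***The Stepmother's strategy.*** Rotating $P$ by $(r,s)$ keeps the legal set $f(j-s)+r$ in row $j$. The Stepmother can therefore play her strategy from Theorem 5 inside one copy in one row. The conclusions of that theorem hold for the circular game.

***Cinderella's strategy on one row.*** Assume that $\mathcal M$ does not accept, and let $\gamma$ be admissible. A state on $\mathbb Z_a$ is *good* if its total is at most $2N/3$ and its restriction to every copy is safe. Every state with total at most $1$ is good.

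**Lemma 12.** *Let $x$ be good, let $y$ arise from $x$ by pouring at most $N+\gamma$, and let $Y=y(\mathbb Z_a)$. There is $K\in\mathcal L$ such that keeping $K$ gives a good state and $y(K)\le Y/3$.*

*Proof.* We have $Y\le2N$. Consider the $aQ$ triggers of all copies. Any two of them share at most one bucket.

Call a trigger *warm* if at most one of its buckets is not high. Two warm triggers would contain at least $1.8N-3$ high buckets, although they held at most $2k+2$ before the pour. So at most one trigger is warm. Let $V_0$ be its copy, or any copy if none is warm. Lemma 11 gives a set $K_0\subseteq V_0$ with $y(K_0)\le Y/10$.

For each trigger $T$ of another copy, put $T^\circ=T\setminus V_0$. This set has at least $0.9N-1$ buckets, and at least one of them is not high. We will keep a bucket in each $T^\circ$.

Call a bucket *heavy* if its level exceeds $32/N$. At most $N^2/16$ buckets are heavy. Call $T^\circ$ *crowded* if it has at least $N/2$ heavy buckets. If $j=\lceil N/4\rceil$ sets were crowded, the number of heavy buckets would be at least
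$$\frac{jN}{2}-\binom j2\ge\frac{3N^2}{32}.$$
So fewer than $N/4$ sets are crowded.

Each crowded set therefore has at least $N/2$ buckets that lie in no other crowded set. Let $K_1$ consist of one lowest bucket from each crowded set. None of these buckets is high, and $y(K_1)\le2Y/N\le4$.

Each remaining set $T^\circ$ has at least $N/3$ buckets that are not heavy. Put each non-heavy bucket outside $V_0$ into a set $K_2$, independently with probability $1/10$. By (1), the probability that $K_2$ misses one of the remaining sets is less than $\frac12$. By Markov's inequality, the probability that $y(K_2)>Y/5$ is at most $\frac12$. Fix an outcome in which neither event occurs.

Let $K=K_0\cup K_1\cup K_2$. It restricts to $K_0$ on $V_0$ and meets every trigger of every other copy, so it is legal. Also,
$$y(K)\le\left(\tfrac1{10}+\tfrac2N+\tfrac15\right)Y\le\tfrac Y3\le\tfrac{2N}{3}.$$
The new state is safe on $V_0$ and has no high bucket. In any other copy, a set of at most $2N$ buckets retains at most
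$$1+4+2N\cdot\tfrac{32}{N}=69<k-1.$$
The new state is therefore idle on that copy. $\square$

***Cinderella's strategy on the circle.*** She maintains that every row is good and that the total is at most $R-(N+1)$. This holds initially.

After a pour the total is at most $R$, so at most $R$ rows hold more than $1$. She selects exactly $R$ rows that include these, and takes a legal set from Lemma 12 for each. Let $\Sigma$ be the set of $s$ for which rotation by $(0,s)$ keeps exactly these sets in the selected rows. By (E),
$$0<|\Sigma|\le2\ell\Lambda^{-R}.$$

Consider a bucket $(i,j)$ in an unselected row. The set $\mathbb Z_a\setminus\{i\}$ is legal. By (E), at least $\frac12\ell\Lambda^{-R-1}$ elements $s\in\Sigma$ satisfy $f(j-s)=\mathbb Z_a\setminus\{i\}$. So at least a fraction $1/(4\Lambda)$ of these rotations empty the bucket.

By averaging, some $s\in\Sigma$ removes at least this fraction of the water in the unselected rows. Cinderella plays it. The move also removes at least two thirds of the water in the selected rows. The new total is at most
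$$R\left(1-\frac1{4\Lambda}\right)=R-(N+1).$$
The selected rows are good by Lemma 12. The others are good because each holds at most $1$. Hence Cinderella wins the circular game at rate $N+\gamma$.

***The three cases.*** Rate $\beta$ corresponds to capacity $1+1/\beta$. If $\mathcal M$ accepts, the Stepmother wins at $U=1+1/N$, so $U^*>U$ by Theorem 2. If $\mathcal M$ runs forever, she wins at every smaller capacity but not at $U$, so $U^*=U$. If $\mathcal M$ rejects, some $\gamma>0$ is admissible, so $U^*\le1+1/(N+\gamma)<U$. $\square$

## E Proofs of Corollaries 8 and 9

*Proof of Corollary 8.* By Theorem 2, the relations $U^*>U$ and $U^*<U$ are recursively enumerable. This gives membership in the stated classes. Theorem 7 reduces acceptance, non-rejection and non-halting to the three problems, respectively. For general bucket games, apply Theorems 2, 5 and 6 to $H(\mathcal M,N_0)$. $\square$

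*Proof of Corollary 9.* Suppose that every pair with $U^*=U$ lies in $\mathcal A\cup\mathcal B$. Given $\mathcal M$, compute its pair by Theorem 7. Run $\mathcal M$ in parallel with enumerations of $\mathcal A$ and $\mathcal B$. Answer "yes" if $\mathcal M$ accepts or the pair appears in $\mathcal A$, and "no" if $\mathcal M$ rejects or the pair appears in $\mathcal B$, whichever happens first.

This procedure always stops. The pair of an accepting machine is not in $\mathcal B$, and the pair of a rejecting machine is not in $\mathcal A$. So the procedure separates accepting from rejecting machines, which is impossible.

For the last assertion, let $\mathcal A$ contain the pairs that have a semialgebraic function $g(s,\epsilon)$ which is a ranking certificate at $U-\epsilon$ for all sufficiently small $\epsilon>0$. Let $\mathcal B$ contain the pairs that have a semialgebraic invariant at $U$. A ranking certificate forces an overflow and an invariant prevents one, so $U^*\ge U$ on $\mathcal A$ and $U^*\le U$ on $\mathcal B$.

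It remains to see that both sets are recursively enumerable. Enumerate all formulas that could define a certificate, leaving their real coefficients as unknowns. For each formula, the existence of coefficients that make it a valid certificate is a first-order sentence over the reals. Such sentences are decidable by Tarski's theorem [16]. $\square$
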